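# Verifying a Meta-Operator for All Instance Sizes Is Undecidable Even Without Preconditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-operator is an action whose exact effect can be reproduced by ordinary actions in every reachable state where it applies. On a single ground task, verifying one is PSPACE-complete, as are Stackelberg planning and classical planning. Meta-operators, however, are learned for a whole domain. We study the three problems for lifted STRIPS domains with an arbitrary number of objects, where every predicate starts out true everywhere or false everywhere and goals consist of nullary atoms. In this setting they separate.

Verification is undecidable even if no action has a precondition, and even if every action has at most one positive precondition and one effect. Stackelberg planning and classical planning are decidable in both cases. For verification and for Stackelberg planning, we determine exactly which of Bylander's restrictions on preconditions and effects give decidability. If all predicates are at most unary, both problems are Ackermann-complete, while classical planning is elementary.

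## 1 Introduction

In Stackelberg planning (Speicher et al. 2018), a leader acts first and tries to keep a follower from reaching a goal. Pham and Torralba (2023) use it to verify *meta-operators*. These generalize macro-operators by allowing a different implementation in each state. The leader looks for a reachable state in which the follower cannot reproduce the operator's effect.

Behnke and Steinmetz (2024) asked how much harder these problems are than classical planning, and whether verification needs a formalism as strong as Stackelberg planning. For ground tasks they showed that both problems are PSPACE-complete. They found a gap to classical planning under polynomial length bounds, provided the polynomial hierarchy does not collapse. They also classified Stackelberg planning under several of Bylander's (1994) restrictions and remarked that verification behaves dually.

These results concern one task at a time. But a meta-operator is an action schema, meant to speed up planning on the large tasks of a domain, which are too expensive to check one by one. What its user needs to know is whether it is valid *however many objects there are*, and how large the tested tasks must be to establish this.

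We answer these questions for the simplest way of scaling a domain, in which all objects start out alike. Table 1 summarizes the results. They have three consequences.

1. **Testing small instances does not suffice.** No computable bound on the number of objects is enough, even for domains with no preconditions, three effects per action and binary predicates.
2. **The three problems have different decidability borders.** We determine the borders of verification and of Stackelberg planning across all the syntactic classes defined by Behnke and Steinmetz (Theorems 6 and 8).
3. **Unary domains can be verified, at a provably higher cost than planning.** Both adversarial problems are Ackermann-complete there (Theorem 9). This separation needs no complexity assumption.

| Restriction | Classical planning | Stackelberg planning | Verification |
|---|---|---|---|
| ∗+ preconds, ∗+ effects | decidable | decidable (Thm. 8) | 2EXPTIME-complete (Thm. 5) |
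| 0 preconds, 2 effects | decidable | decidable (Thm. 8) | decidable (Thm. 4) |
| 0 preconds, 3 effects | decidable | decidable (Thm. 8) | **undecidable** (Thm. 1) |
| 1+ precond, 1 effect | decidable | decidable (Thm. 8) | **undecidable** (Thm. 2) |
| 1+ precond, 2 effects | decidable | **undecidable** (Thm. 7) | **undecidable** (Thm. 2) |
| 2+ preconds, 1 effect | decidable | **undecidable** (Thm. 7) | **undecidable** (Thm. 2) |
| 1 precond, 1+ effect | decidable | **undecidable** (Thm. 3) | **undecidable** (Thm. 3) |
| arity at most 1 | in 2EXPSPACE | Ackermann-complete (Thm. 9) | Ackermann-complete (Thm. 9) |

*Table 1: Results for the problems of Definition 1. Numbers are upper bounds, ∗ is unbounded, and + means positive only. The classical entries are proved in Proposition 2 and Theorem 9.*

## 2 Background

**Domains.** A *domain* consists of finitely many predicates, finitely many action schemas, and a set of *initial predicates*. A schema has a set of precondition literals, add effects and delete effects, all over its parameters. We write it as $\mathit{pre}\Rightarrow\mathit{eff}$, with $\top$ for an empty precondition. There are no constants, equality tests, quantifiers or conditional effects. Throughout, $r\ge1$ bounds the arities of the predicates and the numbers of parameters of the domain's schemas.

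For $k\ge1$, the *instance* $\Pi_k$ has the objects $1,\dots,k$. Its actions arise by replacing parameters with objects, not necessarily distinct ones. Its initial state $I$ consists of all atoms of the initial predicates. Applying $a$ in $s$ gives $s[a]=(s\setminus\mathit{del}(a))\cup\mathit{add}(a)$. We put
$$\mathit{eff}(a)=\mathit{add}(a)\cup\{\neg p\mid p\in\mathit{del}(a)\setminus\mathit{add}(a)\}.$$
A *goal* is a set of nullary atoms.

Blocksworld with all blocks on the table is an example. A fixed set of special objects can be absorbed into the names of predicates and schemas. In this way, Gripper with all balls in one room becomes a domain with predicates of arity at most one.

**Meta-operators.** Let $\sigma$ be a further schema, with $q$ parameters. An instantiation $\sigma'$ of $\sigma$ *fails* at a state $s$ if $s$ satisfies its precondition but no sequence of the domain's actions leads from $s$ to exactly $s[\sigma']$. We call $\sigma$ *valid in $\Pi_k$* if no instantiation fails at a reachable state. We write $\sigma_g$ for the schema $\top\Rightarrow g$, where $g$ is a nullary atom.

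**Known results.** We rely on four facts.

*Fact 1* (Baker and Book 1974). Universality of linear context-free grammars is undecidable.

We enclose all words in two new letters $\vdash$ and $\dashv$ and normalize the rules to the forms $X\to a$, $X\to aY$ and $X\to Ya$. The grammar, with start symbol $S$, then generates a subset of ${\vdash}\Sigma^*{\dashv}$. It is undecidable whether it is *total*, that is, generates this whole set.

*Fact 2* (Trakhtenbrot 1950). Finite satisfiability of relational first-order sentences is undecidable.

This remains true for finite sets of *clauses* $\forall\bar x\,\exists\bar y\,(\ell_1\vee\dots\vee\ell_t)$ without equality. To obtain this form, axiomatize equality as a congruence, push negations inward, and introduce a relation for each subformula.

*Fact 3* (Chaudhuri and Vardi 1997). Containment of a Boolean Datalog query in a union of conjunctive queries is 2EXPTIME-complete.

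*Fact 4.* A VASS is a finite automaton whose transitions add integer vectors to non-negative counters. Let $F_0(n)=n+1$ and $F_{j+1}(n)=F_j^{\,n+1}(n)$. The class Ackermann consists of the problems solvable in time $F_{p(n)}(p(n))$ for some primitive recursive $p$.

- VASS reachability is Ackermann-hard (Czerwiński and Orlikowski 2021; Leroux 2021).
- There is a constant $c$ such that every positive reachability instance with $d$ counters and unary size $n$ has a run of length at most $F_{d+c}(n)$ (Leroux and Schmitz 2019).
- Reachability of a control state is in EXPSPACE (Rackoff 1978).

## 3 Domain-Level Decision Problems

**Definition 1.**

- DOMMETA: given a domain and a schema $\sigma$, is $\sigma$ valid in every $\Pi_k$?
- DOMSTACKEL: given a goal and a domain whose schemas are divided between leader and follower, is there a $\Pi_k$ in which the leader can reach a state from which the follower cannot reach the goal?
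- DOMPLAN: given a domain and a goal, is the goal reachable in some $\Pi_k$?

We take over the syntactic classes of Behnke and Steinmetz (2024) and apply them to schemas.

**Definition 2.** For $0\le m\le\infty$ and $1\le n\le\infty$, the class $(m,n)$ contains the domains whose schemas have at most $m$ preconditions and at most $n$ effects. Writing $+m$ forbids negative preconditions, and writing $+n$ forbids delete effects.

The schema $\sigma$ is unrestricted in our upper bounds. Our undecidability results for DOMMETA all use $\sigma_g$.

An instance is a *witness* if $\sigma$ is invalid in it, the leader succeeds in it, or the goal is reachable in it, respectively. A *cutoff* is a function of the input that bounds the number of objects of the smallest witness, whenever there is a witness.

**Proposition 1.** *On any class of domains, each of the three problems is decidable if and only if it has a computable cutoff.*

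*Proof.* Each instance can be checked by exhaustive search, so a computable cutoff gives an algorithm. Conversely, decide whether there is a witness and, if so, search for the smallest one. ∎

Classical planning serves as our baseline.

**Proposition 2.** *DOMPLAN is decidable for $(1,\infty)$, $(+\infty,1)$ and $(+\infty,+\infty)$.*

*Proof.* In the last two classes, actions that delete are useless. Mapping all objects to one object preserves plans without such actions, so $1$ is a cutoff.

For $(1,\infty)$, regress the goal $G$ through a shortest plan, as in Bylander (1994). Each action removes at least one literal and introduces at most one. Every regressed set therefore mentions at most $r|G|$ objects.

Going backwards, maintain an injective renaming of these objects into $\{1,\dots,r(|G|+1)\}$, and extend it at each step to the arguments of the action. This gives a regression sequence in $\Pi_{r(|G|+1)}$. Its last set holds initially, because initial truth depends only on the predicate. ∎

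Two later proofs use symmetry. Distinguish the objects $1,\dots,q$, and let $k\ge q+r$. The *pattern* of a ground literal or action records its signed predicate or its schema, which arguments are equal, and which arguments are which distinguished objects.

Every pattern occurs in $\Pi_k$. Two literals, or two actions, have the same pattern exactly if a permutation fixing the distinguished objects maps one to the other. A *pattern set* consists of all literals whose pattern is on a given list, the list being the same for all $k\ge q+r$. Inclusion, disjointness and consistency of pattern sets do not depend on $k$.

**Lemma 1.** *Let $Z$ be the least set that contains a given pattern set and is closed under rules of the form "if an action $a$ meets a condition, then certain literals over the atoms of $a$ are in $Z$". Suppose the rules refer only to the pattern of $a$, and to the membership of literals over its atoms in given pattern sets and, monotonically, in $Z$. Then $Z$ is a pattern set.*

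*Proof.* We use induction on the rounds of the fixed-point computation. The pattern of $a$ determines the patterns of its atoms and which of them coincide. So whether a rule applies to $a$ depends only on the pattern of $a$. If $a$ contributes a literal, its images under permutations contribute all literals with the same pattern. ∎

## 4 Meta-Operator Verification under Restrictions

### Undecidable Classes

An implementation of $\sigma_g$ must add $g$ and leave everything else as it was. If it adds an atom that no action deletes, that atom must have been true already. Thus an effect can do the work of a precondition.

We use this to let one group of actions write a word along a path of objects, and a second group parse it. The parsing follows Shmueli's (1993) encoding of grammars in Datalog. The additional difficulty is that both groups are available at all times. The sequence leading to the state may abandon the word half-written, and the implementation may use the writing actions.

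Fix a grammar as in Fact 1. The first two constructions share the following predicates:

- *edges* $E_a(x,y)$ for all letters $a$, which no action deletes;
- *nonterminal atoms* $X(x,y)$;
- *markers* $B$, $J(x)$ and $K_a(x,y)$, which indicate unfinished writing.

The only initial predicate is $B$.

An atom $X(o,o')$ is *justified* in $s$ if the edges of $s$ contain a walk from $o$ to $o'$ whose label is derivable from $X$. Its *rank* is the length of a shortest such walk.

For $w\in\Sigma^*$, let $s_w$ be the state that consists only of the edges of a simple path labelled ${\vdash}w{\dashv}$. If the grammar does not generate this word, then no atom $S(o,o')$ is justified in $s_w$.

**Theorem 1.** *DOMMETA is undecidable for $(0,3)$, even with predicates of arity at most two.*

*Proof.* No schema has a precondition, so we list only effects.

| | Effects | For |
|---|---|---|
| w1 | $\neg B,\ K_\vdash(x,y),\ \neg g$ | |
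| w2 | $\neg K_a(x,y),\ E_a(x,y),\ J(y)$ | $a\in\Sigma\cup\{\vdash\}$ |
| w3 | $\neg J(x),\ K_a(x,y),\ \neg g$ | $a\in\Sigma$ |
| w4 | $\neg J(x),\ E_\dashv(x,y),\ \neg g$ | |
| e | $g,\ \mu$ | each marker $\mu$ |
| p0 | $g,\ S(x,y)$ | |
| p1 | $\neg X(x,y),\ E_a(x,y)$ | $X\to a$ |
| p2 | $\neg X(x,z),\ E_a(x,y),\ Y(y,z)$ | $X\to aY$ |
| p3 | $\neg X(x,z),\ Y(x,y),\ E_a(y,z)$ | $X\to Ya$ |

We show that $\sigma_g$ is valid in all instances if and only if the grammar is total.

*The grammar is total.* Let $s$ be reachable. If $s$ contains a marker, the corresponding action e leads to $s\cup\{g\}$.

Otherwise $B$ was deleted by w1, which created a marker. This marker was deleted later, and every deletion of a marker creates another one unless the action is w4. Following this chain gives a subsequence
$$\text{w1},\ \text{w2},\ (\text{w3},\ \text{w2})^*,\ \text{w4}$$
with matching objects. Edges persist, so $s$ contains a walk with a label in ${\vdash}\Sigma^*{\dashv}$. Hence some atom $\alpha=S(o,o')$ is justified.

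Apply p0 to reach $s\cup\{g,\alpha\}$. If $\alpha\in s$, we are done. Otherwise take a shortest walk that justifies $\alpha$, and apply the action for the first rule of its derivation. This deletes $\alpha$, adds an edge already in $s$, and adds at most one nonterminal atom, which is justified and has smaller rank. By induction on the rank, we reach $s\cup\{g\}$.

*The grammar misses ${\vdash}w{\dashv}$.* With at least $|w|+3$ objects, the actions w1–w4 reach $s_w$. Suppose that $\pi$ leads from $s_w$ to $s_w\cup\{g\}$. Since edges persist, $\pi$ adds only edges of $s_w$.

We claim that every nonterminal atom that is true during $\pi$ is justified in $s_w$. All of them are false at the end. If the claim is wrong, consider the last step that turns an unjustified atom $\alpha$ from true to false. This step is one of p1–p3, and its edge is in $s_w$. If it adds a nonterminal atom, that atom turns false later and is therefore justified. In each case $\alpha$ is justified, a contradiction.

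So $\pi$ does not contain p0, and the last action that adds $g$ is of type e. After it, some marker is true. No later action deletes $g$, which excludes w1, w3 and w4. The only other action that deletes a marker is w2, and it adds one. Thus a marker is true at the end of $\pi$, a contradiction. ∎

With a single effect per action, the same test can be spread over two steps. An auxiliary atom is added under one condition, and the obligation to delete it again checks a second condition.

**Theorem 2.** *DOMMETA is undecidable for $(+1,1)$, even with predicates of arity at most three.*

*Proof.* The writing schemas are:

- $B\Rightarrow K_\vdash(x,y)$;
- $K_a(x,y)\Rightarrow J(y)$ for $a\in\Sigma\cup\{\vdash\}$;
- $J(x)\Rightarrow K_a(x,y)$ for $a\in\Sigma\cup\{\dashv\}$;
- $K_\dashv(x,y)\Rightarrow\neg B$ and $\top\Rightarrow\neg J(x)$;
- $\top\Rightarrow E_a(x,y)$ and $E_a(x,y)\Rightarrow\neg K_a(x,y)$ for all letters $a$.

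The parsing schemas use a ternary predicate $R_\rho$ for each rule $\rho$ with a nonterminal on its right-hand side:

- for $X\to a$: $E_a(x,y)\Rightarrow X(x,y)$;
- for $\rho=X\to aY$: $Y(y,z)\Rightarrow R_\rho(x,y,z)$ and $E_a(x,y)\Rightarrow\neg R_\rho(x,y,z)$;
- for $\rho=X\to Ya$: $Y(x,y)\Rightarrow R_\rho(x,y,z)$ and $E_a(y,z)\Rightarrow\neg R_\rho(x,y,z)$;
- for both kinds of $\rho$: $R_\rho(x,y,z)\Rightarrow X(x,z)$;
- for every nonterminal $X$: $\top\Rightarrow\neg X(x,y)$.

Finally, we have $S(x,y)\Rightarrow g$, and $\mu\Rightarrow g$ for each marker $\mu$.

*The grammar is total.* In a reachable state $s$ with a marker, one action implements $\sigma_g$. If $s$ has no marker, then $B$ was deleted, so some atom of $K_\dashv$ was true.

Trace back the actions that produced this atom. This gives a walk of $K$-atoms with a label in ${\vdash}\Sigma^*{\dashv}$, each of which was true at some time. Each has since been deleted, so the corresponding edges are in $s$.

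Parse this walk bottom-up and add $g$. Then delete the new nonterminal atoms and the new atoms of the $R_\rho$. The latter is possible because their edges lie on the walk. The result is $s\cup\{g\}$.

*The grammar misses ${\vdash}w{\dashv}$.* To reach $s_w$, add the markers along the path, delete $B$, add the edges, and delete the remaining markers.

Suppose that $\pi$ leads from $s_w$ to $s_w\cup\{g\}$. Adding a marker requires a marker, so none appears. As before, no new edge appears. Each atom of an $R_\rho$ that $\pi$ adds must be deleted again, so its edge is in $s_w$. By induction along $\pi$, every nonterminal atom that is added is justified in $s_w$. Hence no action adding $g$ ever becomes applicable, a contradiction. ∎

The third construction needs no delete effects. Fix a set of clauses as in Fact 2. For each relation $R$ we use predicates $T_R$ and $F_R$, and we write $\langle R(\bar u)\rangle=T_R(\bar u)$ and $\langle\neg R(\bar u)\rangle=F_R(\bar u)$. Truth values are chosen as in the propositional reductions of Bylander (1994) and of Behnke and Steinmetz (2024).

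**Theorem 3.** *DOMMETA and DOMSTACKEL are undecidable for $(1,+1)$.*

*Proof.* There are no initial predicates. The schemas are:

- $\neg F_R(\bar x)\Rightarrow T_R(\bar x)$ and $\neg T_R(\bar x)\Rightarrow F_R(\bar x)$ for each relation $R$;
- $\langle\ell_i\rangle\Rightarrow C(\bar x)$ for each clause $C=\forall\bar x\,\exists\bar y\,(\ell_1\vee\dots\vee\ell_t)$ and each $i$;
- $\neg C(\bar x)\Rightarrow g$ for each clause $C$.

Call a state *blocked* if it contains all atoms of the clause predicates and does not contain $g$. A model with $k$ elements yields a reachable blocked state of $\Pi_k$: select its truth values and then add all clause atoms. Conversely, $T_R$ and $F_R$ never hold for the same tuple. So interpreting $R$ by $T_R$ turns a reachable blocked state into a model.

Since nothing is ever deleted, $\sigma_g$ fails exactly at the blocked states. For DOMSTACKEL, give the last group of schemas and the goal $\{g\}$ to the follower, and all other schemas to the leader. The follower has no plan exactly in the blocked states. ∎

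### Decidable Classes

We first restate Bylander's (1994) algorithm for actions without preconditions as a fixed point. For a consistent set of literals $\Gamma$, let $\mathit{Cl}(\Gamma)$ be the least set $Z\subseteq\Gamma$ with the following property: if all literals of $\Gamma$ that an action $a$ falsifies are in $Z$, then $\mathit{eff}(a)\cap\Gamma\subseteq Z$.

**Lemma 2.** *If no action has a precondition, then a state satisfying $\Gamma$ is reachable from $s$ if and only if $s$ satisfies $\Gamma\setminus\mathit{Cl}(\Gamma)$.*

*Proof.* For "if", list the actions in the order in which they enlarge $Z$, and apply them in reverse. Each literal of $\mathit{Cl}(\Gamma)$ is achieved by the action that contributed it and is not falsified afterwards. The other literals of $\Gamma$ are never falsified.

For "only if", go backwards through a plan. Every literal of $\Gamma$ that an action falsifies is achieved later. By induction, every literal of $\Gamma$ that the plan achieves is in $\mathit{Cl}(\Gamma)$. All others must hold in $s$. ∎

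**Theorem 4.** *DOMMETA is decidable for $(0,2)$, with cutoff $q+r$.*

*Proof.* Let $k\ge q+r$. By symmetry, it suffices to consider an instantiation $\sigma'$ over the distinguished objects. We view states as complete sets of literals.

Let $s$ satisfy $\mathit{pre}(\sigma')$, and put $t=s[\sigma']$. By Lemma 2, $\sigma'$ fails at $s$ if and only if some $\ell\in\mathit{eff}(\sigma')$ has $\neg\ell\in s$ and $\ell\notin\mathit{Cl}(t)$.

Let $N(\ell)$ be the least set that contains $\ell$ and is closed under this rule: if $\ell_1\in N(\ell)$ and $\mathit{eff}(a)=\{\ell_1,\ell_2\}$ with $\ell_1\ne\ell_2$, then $\neg\ell_2\in N(\ell)$. This set does not depend on $s$. We claim that $\ell\notin\mathit{Cl}(t)$ if and only if

1. no literal of $N(\ell)$ is the only effect of an action, and
2. $N(\ell)\subseteq t$.

If $\ell_1\in t\setminus\mathit{Cl}(t)$, then every action with effect $\ell_1$ has a second effect $\ell_2$ with $\neg\ell_2\in t\setminus\mathit{Cl}(t)$. By induction, $\ell\notin\mathit{Cl}(t)$ implies both conditions.

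Conversely, assume both conditions and consider the first literal of $N(\ell)$ to enter $\mathit{Cl}(t)$. The action that contributes it falsifies a literal of $N(\ell)\subseteq t$, which must have entered earlier. So no literal of $N(\ell)$ enters, which proves the claim.

Condition 2 holds exactly if $\mathit{eff}(\sigma')$ contradicts no literal of $N(\ell)$ and $s$ satisfies $N(\ell)\setminus\mathit{eff}(\sigma')$. Put
$$\Gamma_\ell=\mathit{pre}(\sigma')\cup\{\neg\ell\}\cup\bigl(N(\ell)\setminus\mathit{eff}(\sigma')\bigr).$$
By Lemma 2 again, $\sigma'$ fails at a reachable state if and only if, for some $\ell\in\mathit{eff}(\sigma')$,

- condition 1 holds and $\mathit{eff}(\sigma')$ contradicts no literal of $N(\ell)$, and
- $\Gamma_\ell$ is consistent and $I$ satisfies $\Gamma_\ell\setminus\mathit{Cl}(\Gamma_\ell)$.

By Lemma 1, $N(\ell)$, $\Gamma_\ell$ and $\mathit{Cl}(\Gamma_\ell)$ are pattern sets. The answer is therefore the same for all $k\ge q+r$. ∎

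On a ground task, this test takes polynomial time. This also fills in the verification entries for the two precondition-free rows in the table of Behnke and Steinmetz (2024).

**Theorem 5.** *DOMMETA is 2EXPTIME-complete for $(+\infty,+\infty)$.*

*Proof. Membership:* Up to renaming, there are exponentially many instantiations $\sigma'$. Fix one and regard its objects as distinct constants. Atoms of initial predicates are always true, so we read them as "true" in all rules and queries below.

Let $A=\mathit{add}(\sigma')$, and let $s$ satisfy $\mathit{pre}(\sigma')$. Then $\sigma'$ fails at $s$ if and only if $s$ contains an atom of $\mathit{del}(\sigma')\setminus A$, or $s\cup A$ is not reachable from $s$.

The latter holds if and only if there is a nonempty $N\subseteq A$, disjoint from $s$, such that no action $a$ satisfies
$$\mathit{pre}(a)\subseteq s\cup(A\setminus N),\qquad \mathit{add}(a)\subseteq s\cup A,\qquad \mathit{add}(a)\cap N\ne\emptyset.\tag{$*$}$$
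For one direction, saturate $s$ with the actions that stay inside $s\cup A$, and let $N$ be the atoms of $A$ still missing. For the other, in a sequence reaching $s\cup A$, the first action to add an atom of $N$ would satisfy $(*)$.

Fix one of the exponentially many reasons for failure: a deleted atom, in which case we put $N=\emptyset$, or a set $N$. Let $s^\sharp$ be the database that stores $s$, $s\cup(A\setminus N)$ and $s\cup A$ in three copies of the predicates. The fixed reason applies to $s$ exactly if $X\subseteq s$ and $s^\sharp$ violates $Q$, where:

- $X$ contains the positive preconditions of $\sigma'$ and the chosen deleted atom, if any.
- $Q$ is a union of conjunctive queries of polynomial size. It says that $s$ contains an atom of $N$ or an atom negated in $\mathit{pre}(\sigma')$, or that some action satisfies $(*)$.

Now define a Datalog program $P$ with a derived predicate $p^*$ for each predicate $p$. For each schema and each of its add effects $\alpha$, there is a rule with head $\alpha^*$. Its body contains the starred preconditions and all three copies of all add effects of the schema. The body of the goal rule contains $X^*$, the second copy of $A\setminus N$, and the third copy of $A$.

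If $s\supseteq X$ is reachable, then $P$ holds on $s^\sharp$. Conversely, suppose that $P$ holds on a finite database $M$. Take an instance whose objects include the elements of $M$, and execute the actions of a derivation bottom-up. This reaches a state $s\supseteq X$ with $s^\sharp\subseteq M$. If $M$ violates $Q$, then so does $s^\sharp$.

Hence the fixed reason applies to a reachable state of some instance if and only if $P$ is not contained in $Q$.

It remains to remove the constants. Replace them by variables $\bar z$ that are passed through all starred predicates, and add a new database atom $U(\bar z)$ to every rule body and query. Extend $Q$ by the queries saying that $U$ contains a tuple with a repeated entry. We are left with exponentially many containment tests of polynomial size, and Fact 3 applies.

*Hardness:* Let $P$ and $Q$ be given as in Fact 3. The domain has a precondition-free schema adding each database predicate, a schema for each rule of $P$, and a schema adding $g$ for each conjunctive query of $Q$. No predicate is initial. Let $\sigma$ require the goal atom of $P$ and add $g$.

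If $P$ is contained in $Q$, one action always implements $\sigma$. Otherwise, build a database that satisfies $P$ and violates $Q$, and derive the goal atom. In this state, $g$ cannot be added without permanently adding further database atoms. ∎

**Theorem 6.** *DOMMETA is decidable for a class of Definition 2 if and only if*

1. *the class admits neither negative preconditions nor delete effects, or*
2. *it admits no preconditions and at most two effects.*

*Proof.* These cases are decidable by Theorems 5 and 4. Any other class with $m=0$ contains $(0,3)$. Any other class with $m\ge1$ contains $(+1,1)$ if it admits delete effects, and $(1,+1)$ if it admits negative preconditions. Theorems 1–3 apply. ∎

## 5 Stackelberg Planning under Restrictions

A follower need not restore the state it started from. The constructions of Theorems 1 and 2 depend on that requirement, and the border for Stackelberg planning lies elsewhere.

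**Theorem 7.** *DOMSTACKEL is undecidable for $(+1,2)$ and for $(+2,1)$.*

*Proof.* We reduce from Fact 2. The goal is $\{g\}$, and all $T_R$ and $F_R$ are initial predicates.

*Class $(+1,2)$.* The clause predicates are initial as well. For each clause $C$, the follower has $C(\bar x)\Rightarrow g$. For each literal $\ell$ of $C$, the leader has
$$\langle\ell\rangle\Rightarrow\neg\langle\neg\ell\rangle,\ \neg C(\bar x).$$
The leader succeeds exactly by deleting all clause atoms. Given a model, it can do so using only true literals. Conversely, using a ground literal disables its negation for good. The literals used by a successful leader are therefore consistent, and any structure on the objects that satisfies them is a model.

*Class $(+2,1)$.* Each clause $C$ has initial predicates $W_C$ and $W'_C$ for the candidate values of its existential variables. The leader has
$$T_R(\bar x)\Rightarrow\neg F_R(\bar x),\qquad F_R(\bar x)\Rightarrow\neg T_R(\bar x),$$
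$$W_C(\bar x,\bar y)\Rightarrow\neg W'_C(\bar x,\bar z),\qquad W'_C(\bar x,\bar y)\Rightarrow\neg W_C(\bar x,\bar z).$$
For a clause with literals $\ell_1,\dots,\ell_t$, the follower can add $H_{C,0}(\bar x,\bar y)$ from either $W_C(\bar x,\bar y)$ or $W'_C(\bar x,\bar y)$. It also has
$$H_{C,i-1}(\bar x,\bar y),\ \langle\neg\ell_i\rangle\Rightarrow H_{C,i}(\bar x,\bar y)\quad(1\le i\le t),\qquad H_{C,t}(\bar x,\bar y)\Rightarrow g.$$

Given a model, the leader deletes $\langle\ell\rangle$ for every false ground literal $\ell$. For each $C$ and $\bar x$, it keeps $W_C$ and $W'_C$ for only one tuple $\bar y$, which satisfies the clause. The follower then has no plan.

Conversely, every leader action leaves its own precondition true. So each tuple retains $T_R$ or $F_R$, and each $C$ and $\bar x$ retain a candidate $\bar y$. Interpret $R$ by $T_R$. Then $\langle\neg\ell\rangle$ holds whenever $\ell$ is false. If a clause is violated at $\bar x$, the follower reaches $g$ from any remaining candidate. A successful leader has thus built a model. ∎

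**Theorem 8.** *DOMSTACKEL is decidable for a class of Definition 2 if and only if the class is contained in $(0,\infty)$, in $(+\infty,+\infty)$, or in $(+1,1)$.*

*Proof.* Every other class contains $(1,+1)$, $(+1,2)$ or $(+2,1)$, and is undecidable by Theorem 3 or 7.

In $(0,\infty)$, only the effects on goal atoms matter, and these do not depend on $k$. In $(+\infty,+\infty)$, the leader cannot do better than the empty plan, and the follower has a plan in $\Pi_k$ exactly if it has one in $\Pi_1$. In both classes, $1$ is a cutoff.

For $(+1,1)$ we show that $r$ is a cutoff, using Lemma 1 with $q=0$. Deleting is useless for the follower, so it fails exactly if some single goal atom $p$ is unreachable. Let $X$ be the least set that contains $p$ and the precondition of every follower action that adds an atom of $X$. This is a pattern set.

The atom $p$ is unreachable from $s$ if and only if $s\cap X=\emptyset$ and no precondition-free follower action adds an atom of $X$. The second condition does not depend on $k\ge r$. It remains to decide whether the leader can reach a state disjoint from $X$.

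For a set of atoms $U\supseteq I$, define two least fixed points over the leader's actions.

- $\mathit{Add}(U)$ contains $I$, and every atom of $U$ added by an action whose precondition is empty or in $\mathit{Add}(U)$.
- $\mathit{Del}(U)$ contains every $\alpha\in U\cap X$ deleted by an action whose precondition is empty, is $\alpha$, or is in $(U\setminus X)\cup\mathit{Del}(U)$.

Call $U$ *admissible* if $\mathit{Add}(U)=U$ and $\mathit{Del}(U)=U\cap X$. Given such a set, the leader can add all of $U$ and then delete $U\cap X$ in the reverse order of the fixed-point computation.

Conversely, given a plan ending in a state disjoint from $X$, let $U$ be the atoms that are true at some time. Then $\mathit{Add}(U)=U$. Consider the last step at which an atom $\alpha\in U\cap X$ turns false. If the precondition of this step is another atom of $X$, that atom turns false later. Backward induction gives $\mathit{Del}(U)=U\cap X$.

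Admissible sets are closed under unions and under permutations of the objects. So if there is one, there is one that is a pattern set. By Lemma 1, its admissibility does not depend on $k\ge r$. ∎

## 6 Complexity with Unary Predicates

We now allow any preconditions and effects, and restrict the predicates instead. Objects can then be counted by their properties, as in German and Sistla (1992). Verification needs more than these counts: an implementation must return each helper object to its own former state.

**Theorem 9.** *For predicates of arity at most one, DOMMETA and DOMSTACKEL are Ackermann-complete, and DOMPLAN is in 2EXPSPACE. For arity at most two, DOMMETA and DOMSTACKEL are undecidable.*

*Proof. Membership:* Let $n$ be the input size. The *colour* of an object is the set of unary predicates that hold for it, so there are $d\le2^n$ colours. For DOMMETA, fix an instantiation $\sigma'$ up to renaming and distinguish its objects. For the other problems, distinguish none.

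The *profile* of a state is a pair $(\gamma,\mathbf m)$. Here $\gamma$ records the nullary atoms and the colours of the distinguished objects, and $\mathbf m\in\mathbb N^d$ counts the other objects by colour. States with the same profile are isomorphic.

Profiles evolve as a VASS of exponential size. An action is simulated by two transitions, which subtract the old colours of its undistinguished arguments and then add their new colours. An initial loop chooses $k$. DOMPLAN asks for a control state of this VASS, so it is in 2EXPSPACE by Fact 4.

Let $\mathit{Good}_\gamma$ be the set of all $\mathbf m$ such that, from the profile $(\gamma,\mathbf m)$, the effect of $\sigma'$ can be reproduced or the follower has a plan, respectively. This set is upward closed, because additional objects can be left untouched. We bound its minimal elements, following the idea of Valk and Jantzen (1985).

Choose $h=2^{\mathrm{poly}(n)}$ to bound the dimension and size of each VASS below, not counting source and target vectors. Put $f(b)=F_{h+c}(h+hb)$.

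*Claim.* If $\mathbf m\in\mathit{Good}_\gamma$ and $b\ge0$, then some $\mathbf m'\in\mathit{Good}_\gamma$ has all entries at most $f(b)$ and agrees with $\mathbf m$ wherever $\mathbf m$ is at most $b$.

For DOMMETA, use a VASS with a counter $(\tau,\tau')$ for the objects that started with colour $\tau$ and now have colour $\tau'$. It works in three phases.

1. It starts with $\mathbf m(\tau)$ on each counter $(\tau,\tau)$ with $\mathbf m(\tau)\le b$, and with zero elsewhere. It may increase the remaining diagonal counters arbitrarily.
2. It simulates actions, starting from control state $\gamma$.
3. From the control state obtained by applying $\sigma'$ to $\gamma$, it may enter a final state, in which it can only decrease diagonal counters.

Ending with all counters at zero requires every object to have regained its original colour. Such runs correspond exactly to implementations from the vector $\mathbf m'$ chosen in phase 1. One exists for $\mathbf m'=\mathbf m$. By Fact 4, there is one of length at most $f(b)$, and its vector $\mathbf m'$ is as claimed.

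For DOMSTACKEL, simulate the follower's actions and allow all counters to be emptied once the goal holds. This proves the claim.

Let $b_0=0$ and $b_{i+1}=f(b_i)$, and let $\mathbf m$ be minimal in $\mathit{Good}_\gamma$. One of the $d+1$ intervals $(b_i,b_{i+1}]$ with $0\le i\le d$ contains no entry of $\mathbf m$. The claim for $b_i$ then gives $\mathbf m'\le\mathbf m$, so $\mathbf m'=\mathbf m$. Hence minimal elements have entries at most $b_{d+1}$. Membership in $\mathit{Good}_\gamma$ therefore depends only on the vector truncated at $b_{d+1}$.

Suppose there is a witness instance, and take the profile at which $\sigma'$ or the follower fails. Every profile with the same $\gamma$ and the same truncation fails as well. Reaching one of them is a VASS reachability question: the truncation is the target, and a final state may decrease the counters whose target is $b_{d+1}$.

By Fact 4, there is such a run of length at most $b_{d+2}$. Thus $q+b_{d+2}$ is a cutoff. It results from $O(h)$ applications of $F_{h+c}$ and of a linear function, so it is at most $F_H(H)$ for some $H=2^{\mathrm{poly}(n)}$. Exhaustive search up to this size places both problems in Ackermann.

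*Hardness:* Take a VASS in which each transition changes at most one counter, by one, and the target state $u_f$ has no outgoing transition. We ask whether $(u_f,\mathbf 0)$ is reachable from $(u_0,\mathbf 0)$. The initial predicates are $\mathit{At}_{u_0}$ and $\mathit{Free}$. A transition from $u$ to $v$ that increments counter $i$ becomes
$$\mathit{At}_u,\ \mathit{Free}(x)\Rightarrow\neg\mathit{At}_u,\ \mathit{At}_v,\ \neg\mathit{Free}(x),\ C_i(x).$$
A decrement exchanges the roles of $\mathit{Free}$ and $C_i$, and other transitions omit both. We also add $C_i(x)\Rightarrow g$ for all $i$.

The schema $\mathit{At}_{u_f}\Rightarrow g$ fails at a reachable state exactly if that state encodes $(u_f,\mathbf 0)$ and lacks $g$. Every finite run can be simulated with enough objects. So the schema is invalid in some instance if and only if the target is reachable.

For DOMSTACKEL, the leader simulates the VASS. The follower has the goal $\{g\}$, the schemas $C_i(x)\Rightarrow g$, and $\mathit{At}_u\Rightarrow g$ for all $u\ne u_f$.

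*Arity two:* DOMMETA is covered by Theorem 1. For DOMSTACKEL, give w1–w4 to the leader. The follower adds $g$ from any marker or any atom $S(x,y)$. It derives nonterminal atoms by one schema per rule, such as $E_a(x,y),Y(y,z)\Rightarrow X(x,z)$ for $X\to aY$. As in Theorem 1, the leader can reach a state with no marker and no justified $S$-atom exactly if the grammar is not total. ∎

Ackermann-complete problems are not primitive recursive. Together with the preceding theorems, this limits compilations that preserve the class of a domain.

**Corollary 1.**

1. *For $(0,3)$ and $(+1,1)$, DOMMETA has no computable cutoff, and no computable reduction to DOMSTACKEL or DOMPLAN on the same class.*
2. *For $(1,+1)$, $(+1,2)$ and $(+2,1)$, DOMSTACKEL has no computable cutoff, and no computable reduction to DOMPLAN on the same class.*
3. *For arity at most one, neither DOMMETA nor DOMSTACKEL has a primitive recursive cutoff, or a primitive recursive reduction to DOMPLAN for arity at most one.*

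## 7 Related Work

The closest work is that of Behnke and Steinmetz (2024), from which we take the ground problems and the syntactic classes, and that of Pham and Torralba (2023), whose compilation verifies a meta-operator on a given task. Sauer et al. (2023) give lifted algorithms for Stackelberg planning, also for a given set of objects.

Unrestricted planning is known to be undecidable with infinitely many objects (Erol, Nau, and Subrahmanian 1995) and with object creation (Corrêa et al. 2024). Undecidability of unrestricted domain-level verification is therefore to be expected. Theorems 1–3 and 7 concern classes in which planning over all instance sizes is decidable, so they do not follow from those results.

The encoding of grammars over labelled paths comes from Shmueli (1993). Theorem 5 rests on the containment theorem of Chaudhuri and Vardi (1997). Cutoffs are a standard notion in parameterized verification (Emerson and Namjoshi 1995). Theorem 9 is close in method to the verification of population protocols by Petri net reachability (Esparza et al. 2017). Within planning, Dekker and Behnke (2024) relate Petri net reachability to fragments of HTN planning.

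## 8 Conclusion

Classical planning, Stackelberg planning and meta-operator verification have the same complexity on unrestricted ground tasks. Over all instance sizes of a domain with a uniform initial state, they have three different decidability borders. Among the classes of Definition 2, verification has the smallest decidable region, because the duty to restore a state lets effects act as preconditions. Outside that region, no computable bound on the size of test instances guarantees validity. With at most unary predicates such a bound exists, but it cannot be primitive recursive.

The lower bounds carry over to every formalism for instance families that can express uniform initial states. The upper bounds are proved only for such states, and extending them to richer instance generators remains open. It is also open whether the undecidability results for one precondition hold with only binary predicates.
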